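# Extending Performance Bounds Beyond the Greedy Algorithm: Approximate Submodularity and Matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a cardinality constraint, the greedy algorithm keeps its classical guarantee on a non-submodular function once an additive measure of the violation of submodularity is subtracted from the optimal value. Ajayi, Lee and Schaefer proved this for two such measures and raised the question of more complex constraints. We answer this question for matroids.

For the first measure, the submodularity violation, a polynomial-time local search exceeds their bound on every matroid and for every solution size of at least two. The new bound is asymptotically optimal at every level of violation.

The second measure, the submodularity index, behaves differently. If the index is at most $\iota$ times the optimal value, the best ratio under a cardinality constraint is $(1-1/e)(1-\iota)$. Under a matroid constraint, we prove that it is $1-1/e-\Theta(\sqrt\iota)$ for small $\iota$, is asymptotic to $(1-2\iota)^2$ as $\iota\uparrow1/2$, and is zero for $\iota\ge1/2$. The impossibility results hold for all algorithms that make subexponentially many queries.

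## 1 Introduction

Many selection problems are intractable in general but admit good approximations when the objective has diminishing returns. Let $\Omega$ be a set of $n$ elements, and write $A+s=A\cup\{s\}$ and $f(s\mid A)=f(A+s)-f(A)$. The function $f$ is submodular if $f(s\mid B)\le f(s\mid A)$ whenever $A\subseteq B$ and $s\notin B$. If $f$ is also nonnegative and increasing, then $L$ greedy steps collect at least a fraction $1-(1-1/K)^L$ of the best value attainable with $K$ elements (Nemhauser et al. 1978).

Objectives with complementarities are not submodular. Krause and Cevher (2010) and Zhou and Spanos (2016) correct the greedy bound for such objectives by additive terms. Das and Kempe (2011) and Horel and Singer (2016) use multiplicative corrections. Ajayi et al. (2019) give additive bounds for all $K$ and $L$ and show that they are tight when the violation is zero. They leave richer constraints to future work.

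Matroids model such constraints, including regional quotas and acyclicity. Here the greedy algorithm guarantees only $1/2$ even for submodular functions (Fisher et al. 1978), while other methods attain $1-1/e$ (Călinescu et al. 2011, Filmus and Ward 2014).

In this paper, we strengthen the main bound of Ajayi et al. (2019), extend it to all matroids, and prove a matching impossibility result. We then show that their second bound, based on the submodularity index, does not extend to matroids for any efficient algorithm. We determine the order of the loss for small index and the exact index at which all constant guarantees disappear.

## 2 Local Search Performance Guarantees

Throughout, $f:2^\Omega\to\mathbb R_+$ is increasing and $\mathcal M$ is a matroid on $\Omega$ of rank $K\ge2$. We let $O$ be an optimal base, $f^*=f(O)$, and $x_+=\max\{x,0\}$. A cardinality constraint is the case of a uniform matroid. Algorithms use value and independence oracles and unit-cost real arithmetic. The theorems are proved in the appendix.

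### 2.1 Existing Metrics and Bounds

**Definition 1.** (Ajayi et al. 2019) The pairwise violation and the submodularity violation of $f$ are

$$d(\ell,k)=\max_{\substack{A\cap B=\emptyset,\ s\in\Omega\\ |A|=\ell,\ |B|=k}}\big[f(s\mid A\cup B)-f(s\mid A)\big],\qquad \Delta(L,K)=\max_{0\le\ell\le L}\sum_{k=0}^{K-1}d(\ell,k).$$

We take an empty maximum to be zero. Choosing $s\in A$ shows that $d(\ell,k)\ge0$ for $\ell\ge1$.

**Definition 2.** (after Zhou and Spanos 2016) For disjoint sets $A$ and $B$, let

$$\phi_f(A,B)=f(A\cup B)-f(A)-\sum_{s\in B}f(s\mid A).$$

The submodularity index $I\ge0$ is the maximum of $\phi_f(A,B)$ over disjoint sets with $|A|\le2K$ and $|B|\le K$.

Telescoping gives $\phi_f(A,B)\le\sum_{k<|B|}d(|A|,k)$, and the right side can be much larger than the left. The next statement gives Theorem 1 of Ajayi et al. (2019), in the form established by its proof, and a consequence of their Theorem 5.

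**Proposition 1.** (Ajayi et al. 2019) Under a cardinality constraint, the set $S_L$ obtained after $L<n$ greedy steps satisfies

$$f(S_L)\ge\big[1-(1-1/K)^L\big]\big(f^*-\Delta(L,K)\big)_+.$$

For $L\le2K$, the same bound holds with $I$ in place of $\Delta(L,K)$.

Work on matroids has mostly used the submodularity ratio. This is the largest $\gamma\in[0,1]$ such that $\sum_{s\in B}f(s\mid A)\ge\gamma[f(A\cup B)-f(A)]$ for all $A,B$. Chen et al. (2018) obtain the factor $(1+1/\gamma)^{-2}$, and Thiery and Ward (2022) improve it under an additional assumption. The greedy algorithm has no constant guarantee for any $\gamma<1$ (Feldman and Ward 2026). The following recent bound tends to $1-1/e$ as $\gamma\to1$.

**Proposition 2.** (Fu et al. 2026) If $f(\emptyset)=0$ and $0<\gamma<1$, a randomized exchange algorithm attains, on every matroid, an expected ratio arbitrarily close to $1-(\gamma/(2-\gamma))^{\gamma^2/(2(1-\gamma))}$.

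These bounds give no guarantee in terms of $\Delta$ or $I$. Indeed, $\gamma=0$ as soon as two elements with zero marginal values have any positive joint gain.

The closest additive result for matroids is due to Aggarwal (2026). Given an oracle uniformly within $\varepsilon_0$ of a nonnegative, increasing, submodular function, it attains the factor $1-1/e-\varepsilon$ with additive loss $O(K\varepsilon_0)$. The oracle need not be increasing, but a nearby submodular function must exist. Small violations do not in general provide one (Chierichetti et al. 2020), and we do not assume one.

### 2.2 Proposed Bound and Its Tightness

We use non-oblivious local search, following Filmus and Ward (2014) and its adaptation by Thiery and Ward (2022).

**Definition 3.** Let $g$ be a set function on a matroid of rank $r$, and let $w_0,\dots,w_{r-1}\in[0,3]$. For a base $A$, let $h_m(A)$ be the mean of $g$ over the $m$-element subsets of $A$. The potential of $A$ is

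$$\Pi(A)=\sum_{m=0}^{r-1}\frac{w_m}{m+1}\,h_{m+1}(A).$$

The search estimates $\Pi$ by sampling, and exchanges one element at a time while this raises $\Pi$ appreciably. Lemma 1 gives the details.

Our algorithm splits $L$ into $\lceil L/K\rceil$ budgets, all equal to $K$ except possibly the last. Starting from $Z=\emptyset$, it runs the following round for each budget $q$.

1. Let $\mu$ be the largest value of $f(s\mid Z)$ over non-loops $s$, and let $M=K\mu$. A maximizing singleton is a candidate.
2. If $q\ge2$ and $\mu>0$, run the search on the contraction $\mathcal M/s$ for every non-loop $s$, with
$$g(X)=\min\{f(Z\cup X+s)-f(Z),\,M\}.$$
Use $w_0=1$, $w_m=(K/(K-1))^{m-1}$ for $1\le m\le q-2$, and $w_m=0$ otherwise. The element $s$, together with the best sampled $(q-1)$-subset of the final base, is a candidate.
3. Add to $Z$ the candidate that increases $f$ the most.

Guessing an element is a classical device (Nemhauser and Wolsey 1978, Filmus and Ward 2014). Repeated rounds are standard in bicriteria optimization (see Feldman and Kuhnle 2025).

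**Theorem 1.** Let $L\ge2$ and $\xi\in(0,1)$. In time polynomial in $n$, $L$ and $\log(1/\xi)$, the algorithm returns a set $S$ with $|S|\le L$ that is a union of $\lceil L/K\rceil$ independent sets. With probability at least $1-\xi$,

$$f(S)\ge\left[1-\Big(1-\frac1{K^2}\Big)\Big(1-\frac1K\Big)^L\right]\big(f^*-\Delta(L,K)\big)_+.$$

In particular, $S$ is independent when $L\le K$. The algorithm needs no knowledge of $\Delta(L,K)$. The metric is exactly that of Proposition 1, the constraint is an arbitrary matroid, and the factor is strictly larger. The gain in the factor vanishes as $K$ grows, and the next result shows that it must.

**Theorem 2.** Fix $\delta\in[0,1]$ and $\lambda,\varepsilon>0$. There is $c>0$ such that, for all large $K$ and some $n=\Theta(K)$, the following holds under the cardinality constraint $K$. For every randomized algorithm that makes at most $2^{cn}$ queries and returns at most $\lambda K$ elements, there is an instance with $f^*=1$, $I\le\delta$, and $\Delta(L,K)\le\delta$ for all $L$, on which

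$$\mathbb E f(S)\le(1-e^{-\lambda})(1-\delta)+\varepsilon.$$

### 2.3 Generalizing the Index Bound

By Theorems 1 and 2, the optimal guarantee in terms of $\Delta$ is asymptotically the same for matroids as for cardinality constraints. The index is harder to use. An exchange removes one element before inserting another, and bounding the effect of each removal separately loses $KI$. We instead compare random batches of exchanges, which gives a loss independent of $K$.

**Theorem 3.** Let $\varepsilon,\xi\in(0,1)$. There is an algorithm that runs in time polynomial in $n$, $1/\varepsilon$ and $\log(1/\xi)$, evaluates $f$ only on independent sets, and returns an independent set $S$ satisfying the following with probability at least $1-\xi$:

(i) $f(S)\ge(1-1/e-\varepsilon)f^*-5\sqrt{If^*}$;

(ii) if $I<f^*/2$, then $f(S)\ge\dfrac{(f^*-2I)^2}{4f^*-6I}-\varepsilon f^*$.

**Definition 4.** Let $\alpha(\iota)$ be the supremum of the ratios $\mathbb Ef(S)/f^*$ that algorithms with polynomially many queries can guarantee, with $S$ independent, over all matroids and all $f$ with $I\le\iota f^*$.

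**Theorem 4.**

(i) If $0<\iota\le1$, then $\alpha(\iota)\le1-1/e-\sqrt\iota/15$.

(ii) If $\tau=1-2\iota\in(0,10^{-3}]$, then $\alpha(\iota)\le\tau^2(1+1000\tau)^2$.

Both bounds hold already for partition matroids, and even if $2^{o(n)}$ queries to arbitrary sets are allowed.

Theorem 3(ii) gives $\alpha(\iota)\ge\tau^2/(1+3\tau)$ for all $\iota<1/2$. Since $\alpha$ is nonincreasing, we obtain the following.

**Corollary 1.** We have $\alpha(\iota)>0$ if and only if $\iota<1/2$. Moreover,

$$\alpha(\iota)=1-\frac1e-\Theta(\sqrt\iota)\quad(\iota\downarrow0),\qquad \alpha(\iota)=(1+o(1))(1-2\iota)^2\quad(\iota\uparrow\tfrac12).$$

In contrast, Proposition 1 and Theorem 2 show that the optimal ratio under a cardinality constraint is $(1-1/e)(1-\iota)$ for all $\iota\in[0,1]$.

## 3 Illustrative Example: Facility Location with Regional Limits

Ajayi et al. (2019) study facility location with cooperative bonuses. The objective has the form

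$$f(S)=\sum_jb_j\max_{i\in S}v_{ij}+\sum_{\{p,q\}\subseteq S}u_{pq},$$

with nonnegative data and $f(\emptyset)=0$. Limiting the number of facilities in each of several disjoint regions gives a partition matroid.

**Proposition 3.** For this objective, $\Delta(L,K)\le(K-1)\max_p\sum_qu_{pq}$ and $I\le\sum_{\{p,q\}}u_{pq}$.

*Proof:* The first term of $f$ is increasing and submodular. The second has marginal values in $[0,\max_p\sum_qu_{pq}]$ and values in $[0,\sum_{\{p,q\}}u_{pq}]$. Finally, $d(\ell,0)=0$. □

With a single bonus $u$, the loss in Theorem 1 is at most $(K-1)u$. The loss in Theorem 3(i) is at most $5\sqrt{uf^*}+\varepsilon f^*$, whatever the rank.

For a numerical instance, allow one facility from each of the regions $\{1,2\}$ and $\{3,4\}$. One client yields $101$ at site 1 and $100$ at site 3. Another yields $100$ at site 2. Let $u_{23}=10$, with all other revenues and bonuses zero. Then $f^*=210$ and $\Delta(2,2)\le10$. The greedy algorithm earns $101$, although the formula in Proposition 1 evaluates to at least $150$. Theorem 1 guarantees at least $162.5$.

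## 4 Conclusion

The submodularity violation and the submodularity index give the same optimal trade-off under a cardinality constraint, but different trade-offs under a matroid constraint. The bound for the violation carries over in full, at the price of a slower, randomized algorithm. The index incurs a square-root loss and permits no constant ratio once it reaches half the optimal value. We have not determined the sharp constant in the square-root loss or the exact value of $\alpha(\iota)$ for $0<\iota<1/2$. Our results also require $f$ to be increasing.

## Appendix

We use the exchange theorem of Brualdi (1969): any two bases can be indexed as $A=\{a_1,\dots,a_r\}$ and $O=\{o_1,\dots,o_r\}$ so that every $A-a_j+o_j$ is a base. For $R\subseteq[r]$, write $A_R=\{a_j:j\in R\}$, and define $O_R$ likewise. Abbreviate $h_m=h_m(A)$, and let

$$p_m=\mathbb E\,g(o_j\mid A_R),$$

where $(R,j)$ is uniform among the pairs with $|R|=m$ and $j\notin R$.

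**Lemma 1.** Suppose $g$ takes values in $[0,M]$ on independent sets, and let $\zeta,\xi\in(0,1)$. In time polynomial in $n$, $1/\zeta$ and $\log(1/\xi)$, evaluating $g$ only on independent sets, one can find a base $A$ and $m$-subsets $X_m\subseteq A$ with the following properties. With probability at least $1-\xi$, we have $g(X_m)\ge h_m-\zeta M$ for all $m$, and for every base $O$,

$$\sum_{m=0}^{r-1}w_m\,(p_m-h_{m+1}+h_m)\le\zeta M.\tag{1}$$

*Proof:* Let $\kappa=\zeta M/(5r)$. For each base examined, estimate every $h_m$ by a sample mean to within $\kappa/(3r)$, and hence $\Pi$ to within $\kappa$. Starting from any base, make a single exchange whenever it raises the estimate by more than $3\kappa$.

If the estimates are accurate, each move raises $\Pi$ by more than $\kappa$. Since $0\le\Pi\le3rM$, there are fewer than $15r^2/\zeta$ moves, and we impose this limit in any case. By Hoeffding's inequality and a union bound, polynomially many samples make all estimates accurate with probability at least $1-\xi$. Let $X_m$ be the best sampled $m$-subset of the final base. Its value is at least the sample mean.

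At termination, no exchange raises $\Pi$ by more than $5\kappa$. A uniform $(m+1)$-subset of $[r]$ contains $j$ with probability $(m+1)/r$, so

$$\sum_{j=1}^r\big[h_{m+1}(A-a_j+o_j)-h_{m+1}(A)\big]=(m+1)(p_m-h_{m+1}+h_m).$$

Thus the left side of (1) equals $\sum_j[\Pi(A-a_j+o_j)-\Pi(A)]\le5r\kappa=\zeta M$. □

**Lemma 2.** Let $L\ge1$, $\Delta=\Delta(L,K)$ and $|T|\le L$.

(i) $\sum_{o\in O}f(o\mid T)\ge f^*-\Delta-f(T)$.

(ii) Let $|P|\le K-1$. For each $o\in P$, let $T_o$ be a nonempty subset of $T$ with $|T\setminus T_o|\le1$. Then

$$\sum_{o\in P}f(o\mid T_o)\ge f(T\cup P)-\Delta-f(T).$$

*Proof:* (i) Let $b=|O\setminus T|$. Telescoping gives

$$f^*-f(T)\le\sum_{o\in O}f(o\mid T)+\sum_{k<b}d(|T|,k).$$

The last sum is at most $\Delta$, since either $T=\emptyset$ and $b=K$, or all $d(|T|,k)$ are nonnegative.

(ii) Let $b=|P\setminus T|$. The case $b=0$ follows from $\Delta\ge0$. Otherwise, add the elements of $P\setminus T$ to $T$ in uniformly random order. If $o$ has $k$ predecessors, its increment is at most

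$$f(o\mid T_o)+d\big(|T_o|,\,k+|T\setminus T_o|\big).$$

Here $k$ is uniform on $\{0,\dots,b-1\}$, and $k+|T\setminus T_o|\le K-1$. Since $d(|T_o|,\cdot)\ge0$, the expected violation term is at most $\Delta/b$. Sum over the $b$ elements. The terms with $o\in P\cap T$ are nonnegative. □

**Lemma 3.** Let $\bar f=\min\{f,C\}$ for a constant $C$. For disjoint $A,B$ and any $s$,

$$\phi_{\bar f}(A,B)\le\phi_f(A,B)_+,\qquad \bar f(s\mid A\cup B)-\bar f(s\mid A)\le\big[f(s\mid A\cup B)-f(s\mid A)\big]_+.$$

*Proof:* Truncation does not increase any increment of $f$. If $f(A+s)<C$, then $\bar f(s\mid A)=f(s\mid A)$. Otherwise $\bar f(s\mid A)=C-\bar f(A)$, which is at least every increment of $\bar f$ between supersets of $A$. So in each inequality, either all subtracted marginal values are unchanged or the left side is nonpositive. □

**Lemma 4.** Let $\bar f=\min\{f,f^*\}$ and $|T|\le K$. Let $J\subseteq[K]$ have a permutation-invariant distribution with $\mathbb E|J|=xK$. Then

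$$\mathbb E\bar f(T\cup O_J)\ge(1-x)\bar f(T)+x(f^*-I).$$

*Proof:* Let $V=f^*-I$, and let $\varphi_q$ be the mean of $\bar f(T\cup O_J)$ over $|J|=q$. By Lemma 3,

$$\sum_{j\notin J}\bar f(o_j\mid T\cup O_J)\ge V-\bar f(T\cup O_J).$$

Averaging gives $(K-q)(\varphi_{q+1}-\varphi_q)\ge V-\varphi_q$ for $q<K$. Equivalently, $V-\varphi_{q+1}\le\frac{K-q-1}{K-q}(V-\varphi_q)$. Hence $V-\varphi_q\le(1-q/K)(V-\varphi_0)$. Now average over $q=|J|$. □

### Proof of Theorem 1

Use Lemma 1 with $\zeta=1/(6K^4)$, dividing the failure probability among the at most $nL$ searches. Assume that all searches succeed. Every candidate is independent and respects its budget, so only the value bound needs proof.

Let $V=f^*-\Delta(L,K)$. Put $\theta_1=1-1/K$ and $\theta_q=(1-K^{-2})(1-1/K)^q$ for $q\ge2$. We show that a round with budget $q$ multiplies $(V-f(Z))_+$ by at most $\theta_q$. This suffices, because the first budget is at least two and $f(\emptyset)\ge0$.

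We may assume $U=V-f(Z)>0$. By Lemma 2(i), some $o^*\in O$ has $f(o^*\mid Z)\ge U/K$. This settles $q=1$ and shows that $M\ge U$. If $\mu\ge U$, the singleton candidate suffices. So assume $q\ge2$ and $U\le M\le KU$.

Consider the search with $s=o^*$. Its matroid has rank $r=K-1$, and we compare its output with the base $O-o^*$. We claim that if $|R|\le q-1$, and $R_j\subseteq R$ satisfies $|R\setminus R_j|\le1$ for each $j$, then

$$\sum_{j=1}^rg(o_j\mid A_{R_j})\ge U-g(A_R).\tag{2}$$

All terms on the left are nonnegative. If $g(A_R)=M$, the right side is nonpositive. If $g(A_{R_j}+o_j)=M$ for some $j$, that term alone is at least $M-g(A_R)$. Otherwise no value in (2) is truncated, and (2) follows from Lemma 2(ii) with $T=Z\cup A_R+o^*$ and $P=O-o^*$. Here $|T|\le|Z|+q\le L$, and each $T_{o_j}=Z\cup A_{R_j}+o^*$ is nonempty.

Write $u_m=U-h_m$, so that $u_0\le(1-1/K)U$. Taking $R=\emptyset$ in (2) gives $rp_0\ge u_0$.

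For $1\le m\le q-2$, let $R$ be a uniform $(m+1)$-subset of $[r]$. Obtain $R_j$ by deleting $j$ if $j\in R$, and by deleting a uniform element of $R$ otherwise. By symmetry, $R_j$ is a uniform $m$-subset of $[r]-j$. Averaging (2) gives $rp_m\ge u_{m+1}$.

Substituting these bounds into (1) gives a telescoping sum:

$$\begin{aligned}\zeta M&\ge u_1-\Big(1-\frac1r\Big)u_0+\sum_{m=1}^{q-2}\Big(1+\frac1r\Big)^{m-1}\Big[\Big(1+\frac1r\Big)u_{m+1}-u_m\Big]\\&=\Big(1+\frac1r\Big)^{q-2}u_{q-1}-\Big(1-\frac1r\Big)u_0.\end{aligned}$$

Now $(1+1/r)^{-1}=1-1/K$ and $(1-1/r)(1-1/K)=1-2/K$. Therefore

$$V-f(Z\cup X_{q-1}+o^*)\le u_{q-1}+\zeta M\le\Big[\Big(1-\frac1K\Big)^{q-2}\Big(1-\frac2K\Big)+\frac1{3K^3}\Big]U.$$

The bracket is at most $\theta_q$, because $q\le K$ gives

$$\theta_q-\Big(1-\frac1K\Big)^{q-2}\Big(1-\frac2K\Big)=\Big(1-\frac1K\Big)^{q-2}\,\frac{1-(1-1/K)^2}{K^2}\ge\frac1{eK^3}.\qquad\square$$

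### Proof of Theorem 2

We first set up a construction that is also used for Theorem 4. Hiding an optimal set in a symmetric function goes back to Nemhauser and Wolsey (1978); see also Vondrák (2013) and Harshaw et al. (2019). The function $1-G$ below is a version of the classical hard submodular instance.

Fix $\beta\in(0,1/100]$ and let $K$ be large. Put

$$t=\lfloor\beta K\rfloor\ge\beta K/2,\qquad k=K-t,\qquad\rho=1-1/k.$$

Let $\Omega$ consist of $K$ blocks of size $N=\lceil24/\beta^2\rceil$. A transversal $O$ contains exactly one element of each block.

**Lemma 5.** For each transversal $O$, let $F_O$ be nonnegative and increasing. Suppose $F_O(S)=F_0(S)$ whenever $|S\cap O|\le t$, where $F_0$ does not depend on $O$. For $C\in[1,2]$, define

$$f_O(S)=\min\{C,\ F_O(S)+\beta|S|/K\}.$$

Let $\mathcal F\ni\emptyset$ be a family of sets of size less than $2K/\beta$. If an algorithm makes at most $2^{t/2}$ queries and returns a member $S$ of $\mathcal F$, then for some $O$,

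$$\mathbb Ef_O(S)\le\max_{X\in\mathcal F}\big[F_0(X)+\beta|X|/K\big]+4\cdot2^{-t/2}.$$

*Proof:* Choose $O$ uniformly. If $|X|\ge2K/\beta$, then $f_O(X)=C$. For a fixed smaller set $X$, the count $|X\cap O|$ is a sum of independent indicators with mean at most $2K/(\beta N)\le t/6$. It exceeds $t$ with probability at most $(t/6)^t/t!\le2^{-t}$.

Fix the algorithm's random choices. Run it for at most $2^{t/2}$ queries, answering $C$ on large sets and $\min\{C,F_0(X)+\beta|X|/K\}$ on the others. This run does not depend on $O$. Except with probability $(2^{t/2}+1)2^{-t}$, every small set that it queries or returns meets $O$ in at most $t$ elements. In that event it coincides with the run on $f_O$, and its output has value at most the stated maximum. Otherwise the value is at most $2$. Averaging proves the lemma. □

Note that $2^{t/2}\ge2^{cn}$ for $c=\beta/(4N)$. Also, adding $\beta|S|/K$ does not change $\phi$, so Lemma 3 gives $\phi_{f_O}\le(\phi_{F_O})_+$.

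For a set $S$ with $i=|S\cap O|$ and $j=|S\setminus O|$, define

$$\chi(i)=\min\{1,(K-i)/k\},\qquad G(S)=\chi(i)\,\rho^{\min\{i,t\}+j}.$$

Then $G(\emptyset)=1$, $G(O)=0$, and $G(S)=\rho^{|S|}$ whenever $i\le t$.

**Lemma 6.** The function $1-G$ is increasing and submodular, and $G(A)/k\le-G(s\mid A)\le1/k$ for $s\notin A$. If $A\cap B=\emptyset$, $|B|\le K$ and $b=|B\setminus O|$, then

$$\phi_G(A,B)\ge G(A)\,\frac{b(b-1)}{3K^2}.$$

*Proof:* Let $i,j$ be the counts for $A$. The decrement $-G(s\mid A)$ equals $G(A)/k$ if $s\notin O$, and $\rho^{\min\{i,t\}+j}/k$ if $s\in O$. Both lie in the stated range and are nonincreasing in $A$. This proves the first claims.

Adding $B\setminus O$ to $A$ multiplies $G$ by $\rho^b$. Adding $B\cap O$ afterwards lowers $G$ by at most the sum of the decrements of those elements at $A$. Hence $\phi_G(A,B)\ge G(A)(\rho^b-1+b/k)$. By the Bonferroni inequality,

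$$\rho^b-1+\frac bk\ge\binom b2\frac1{k^2}-\binom b3\frac1{k^3}\ge\frac{b(b-1)}{2k^2}\Big(1-\frac K{3k}\Big)\ge\frac{b(b-1)}{3K^2}.$$

The last step uses $y^2(3-y)\ge2$ for $y=K/k\in[1,2]$. □

To prove Theorem 2, take $C=1$ and

$$F_O(S)=(1-\delta)(1-G(S))+\frac\delta K\big(|S\cap O|-t\big)_+.$$

Since $F_O(O)\ge1-\beta$, we have $f^*=f_O(O)=1$. Before truncation, $f_O$ is an increasing submodular function plus a function with marginal values in $[0,\delta/K]$. By Lemma 3, all pairwise violations of $f_O$ are at most $\delta/K$. Hence $\Delta(L,K)\le\delta$ and, by telescoping, $I\le\delta$.

Choose $\beta<2/\lambda$. Lemma 5, with $F_0(S)=(1-\delta)(1-\rho^{|S|})$, bounds the expected value by

$$(1-\delta)(1-\rho^{\lambda K})+\beta\lambda+4\cdot2^{-t/2}.$$

Since $\rho^K\to e^{-1/(1-\beta)}$, it remains to take $\beta$ small and then $K$ large. □

### Proof of Theorem 3

If $I\ge f^*/2$, there is nothing to prove, so assume $I<f^*/2$. Resetting $f(\emptyset)$ to zero preserves monotonicity and does not increase any $\phi_f(A,B)$. We use $I$ only as an upper bound on these quantities, so we may assume $f(\emptyset)=0$.

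Let $V=f^*-I$, and let $\mu$ be the largest value of an independent singleton. Since $\phi_f(\emptyset,O)\le I$, we have $K\mu\ge V>f^*/2$. Thus $M=2K\mu$ satisfies $f^*\le M\le2Kf^*$.

The algorithm applies Lemma 1 with $g=f$ and $\zeta=\varepsilon/(4K)$, so that $2\zeta M\le\varepsilon f^*$. It does so for the $K+1$ weight vectors below, each with failure probability $\xi/(K+1)$, and returns the best set found.

**Part (i).** Let $B_m(u)=\binom{K-1}mu^m(1-u)^{K-1-m}$, and use the weights

$$w_m=K\int_0^1e^uB_m(u)\,du\in[1,e].$$

A $u$-sample of a set includes each element independently with probability $u$. Let $R$ be a $u$-sample of $[K]$, and define

$$h(u)=\mathbb Ef(A_R),\qquad p(u)=\sum_j\mathbb Ef(o_j\mid A_{R-j})=K\sum_mB_m(u)p_m.$$

Then

$$h'(u)=\sum_j\mathbb Ef(a_j\mid A_{R-j})=K\sum_mB_m(u)(h_{m+1}-h_m).$$

The functions $h,h',p$ are nonnegative, $h(0)=0$, and $h(1)=f(A)\le f^*$. Inequality (1) becomes

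$$\int_0^1e^up(u)\,du\le\int_0^1e^uh'(u)\,du+\zeta M.\tag{3}$$

Fix $x\in(0,1)$ and $u\in[0,1-x]$, and put $v=u/(1-x)$. Now let $R$ be a $v$-sample and $J$ an independent $x$-sample of $[K]$. Then $R\setminus J$ is a $u$-sample. With $\bar f=\min\{f,f^*\}$, we have

$$\bar f(A_R\cup O_J)\le f(A_{R\setminus J})+\sum_{j\in J}f(o_j\mid A_{R\setminus J})+\sum_{j\in R\cap J}f(a_j\mid A_{R\setminus J})+I+f^*\mathbf 1[\,|J|>K/2\,].$$

Indeed, if $|J|\le K/2$, at most $K$ elements are added to $A_{R\setminus J}$, so the definition of $I$ applies. Repeated elements only add nonnegative terms. If $|J|>K/2$, the last term suffices.

The event $|J|>K/2$ implies $|J|(|J|-1)\ge K(K-1)/4$. By Markov's inequality, it has probability at most $4x^2$. Conditioned on $j\in J$, or on $j\in R\cap J$, the set $R\setminus J$ is a $u$-sample of $[K]-j$. Taking expectations and applying Lemma 4 on the left gives

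$$(1-x)h(v)+xV\le h(u)+xp(u)+xvh'(u)+I+4x^2f^*.$$

With $D=I+I/x+4xf^*$, this reads

$$p(u)\ge f^*-D-h(u)+\frac{1-x}x\Big[h\Big(\frac u{1-x}\Big)-h(u)\Big]-\frac u{1-x}h'(u).\tag{4}$$

We multiply (4) by $e^u$ and integrate over $[0,1-x]$. The last two terms nearly cancel. To see this, let $Y=\int_0^{1-x}ye^yh'(y)\,dy\le(1-x)ef^*$. Exchanging the order of integration and using $e^{-xy}\ge1-x$,

$$\int_0^{1-x}e^u\Big[h\Big(\frac u{1-x}\Big)-h(u)\Big]du\ge\int_0^{1-x}h'(y)\int_{(1-x)y}^ye^u\,du\,dy\ge x(1-x)Y.$$

So the last two terms of (4) contribute at least

$$(1-x)^2Y-\frac Y{1-x}\ge-\big[1-(1-x)^3\big]ef^*\ge-3exf^*.$$

Since $p,h\ge0$, it follows that

$$\int_0^1e^u\big(p(u)+h(u)\big)\,du\ge(e^{1-x}-1)(f^*-D)-3exf^*.$$

By (3), the left side is at most $\int_0^1(e^uh)'\,du+\zeta M=ef(A)+\zeta M$. Using $e-1-ex\le e^{1-x}-1\le e-1$, we obtain

$$f(A)\ge(1-1/e)f^*-4xf^*-(1-1/e)D-\zeta M.$$

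If $I=0$, let $x\to0$. Otherwise take $x=\frac13\sqrt{I/f^*}$, which gives

$$4xf^*+(1-1/e)D\le\Big[\frac43+\frac23\Big(1+3+\frac43\Big)\Big]\sqrt{If^*}<5\sqrt{If^*}.$$

The parameter $x$ appears only in the analysis.

**Part (ii).** For each $q\in[K]$, use the weights $w_m=\mathbf 1[m<q]$. Let $\sigma=(V-I)/V\in(0,1]$, and consider the run with $q=\lceil\sigma K\rceil$.

We compare with the optimal elements whose partners are absent, as in analyses of residual random greedy (Buchbinder et al. 2014, Chen et al. 2018). Let $R$ be a uniform $m$-subset of $[K]$, with $m<q$, and let $J=[K]\setminus R$. Lemma 4 with $T=\emptyset$, monotonicity, and the definition of $I$ give

$$(1-m/K)V\le\mathbb Ef(O_J)\le\mathbb Ef(A_R\cup O_J)\le h_m+(K-m)p_m+I.$$

Hence $Kp_m\ge(\sigma-m/K)V-h_m$. Since $h_0=0$ and $h_m\le h_q$, inequality (1) yields

$$h_q+\zeta M\ge\sum_{m<q}p_m\ge\frac VK\sum_{m<q}\Big(\sigma-\frac mK\Big)-\frac{q-1}Kh_q\ge\frac{\sigma^2V}2-\sigma h_q.$$

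The last step compares a left Riemann sum of the nonincreasing function $(\sigma-y)_+$ with its integral. Therefore

$$f(X_q)\ge\frac{\sigma^2V}{2(1+\sigma)}-2\zeta M\ge\frac{(f^*-2I)^2}{4f^*-6I}-\varepsilon f^*.\qquad\square$$

### Proof of Theorem 4

We use the construction from the proof of Theorem 2. A set is now independent if it has at most one element in each block, and $\mathcal F$ is the family of independent sets. This matroid does not depend on $O$. Throughout, $A$ and $B$ are disjoint and $|B|\le K$.

**Part (i).** Let $\eta=\sqrt\iota/2\le1/2$, and let $z(S)$ be the fraction of blocks that $S$ misses. Put $W=G-z$ and $\psi(y)=y_+^2$. Take $C=1$ and

$$F_O(S)=1-G(S)-\eta\,\psi(W(S)).$$

Then $F_O(\emptyset)=0$ and $F_O(O)=1$. We use the facts

$$0\le\psi'(W(S))\le2G(S),\qquad-1/k\le W(s\mid A)\le1/K,$$

$$0\le\psi(y+a)-\psi(y)-\psi'(y)a\le a^2.$$

*Monotonicity.* For $s\notin A$, convexity gives

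$$\psi(W(A+s))-\psi(W(A))\le\psi'(W(A+s))\,W(s\mid A)\le2G(A)/K.$$

By Lemma 6, $F_O(s\mid A)\ge G(A)/k-2\eta G(A)/K\ge0$.

*Index.* Let $b=|B\setminus O|$. A block missed by $A$ and containing $m\ge1$ elements of $B$ contributes $(m-1)/K$ to $\phi_z(A,B)$. Other blocks contribute zero. Each block has only one element of $O$, so $\phi_z(A,B)\le b/K$. Since $\phi_G\ge0$, it follows that $\phi_W(A,B)\ge-b/K$. Hence

$$\phi_{\psi\circ W}(A,B)\ge\psi'(W(A))\,\phi_W(A,B)-\sum_{s\in B}W(s\mid A)^2\ge-\frac{2G(A)b}K-\frac K{k^2}.$$

By Lemma 6 and the inequality $2\eta y-y^2/3\le3\eta^2$,

$$\phi_{F_O}(A,B)\le G(A)\Big[\frac{2\eta b}K-\frac{b(b-1)}{3K^2}\Big]+\frac{\eta K}{k^2}\le3\eta^2+\frac1K\le\iota$$

for large $K$. Thus $f_O$ has $f^*=1$ and $I\le\iota$.

*Value.* Lemma 5 applies with $F_0(S)=1-\rho^{|S|}-\eta\,\psi(\rho^{|S|}-z(S))$. On independent sets, $F_0$ depends only on $|S|$. It is increasing in $|S|$, because it agrees with $F_O$ on the subsets of a base disjoint from $O$. Its maximum over $\mathcal F$ is therefore $1-\rho^K-\eta\rho^{2K}$. Letting $K\to\infty$ and then $\beta\to0$ gives

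$$\alpha(\iota)\le1-\frac1e-\frac{\sqrt\iota}{2e^2}\le1-\frac1e-\frac{\sqrt\iota}{15}.$$

**Part (ii).** Put $\sigma=2\tau/(1+\tau)\le1/500$, so that $\iota=(1-\sigma)/(2-\sigma)$. Let $\sigma'=\sigma+500\sigma^2\le2\sigma$ and $\beta\le\sigma^2$. Take $K$ large enough that

$$1/K\le\sigma^2,\qquad\rho^{2K}\ge1/10,\qquad t(1-\rho^t)\ge1.$$

This is possible because $\rho^{2K}\to e^{-2/(1-\beta)}>1/10$ and $\rho^t\le e^{-\beta/2}$. Define

$$Q(S)=\begin{cases}\chi(|S\cap O|)&\text{if $S$ is independent},\\ G(S)&\text{otherwise},\end{cases}$$

$$H(S)=\frac2K\min\{|S|,2t\}+\frac1K\sum_{l=0}^{|S|-1}\Big(\sigma'-\frac lK\Big)_+.$$

Since $G(S)\le\chi(|S\cap O|)$ and both are nonincreasing, $Q$ is nonincreasing and $Q\ge G$. Both terms of $H$ are increasing concave functions of $|S|$, and hence submodular. The second term is at most $\sigma'^2/2+1/K$. Take $C=2-\sigma$ and

$$F_O(S)=1-Q(S)+H(S)+(1-\sigma)\mathbf 1[O\subseteq S].$$

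This function is nonnegative and increasing, and $f^*=f_O(O)=2-\sigma$.

*Index.* Write $\phi_1=\phi_{1-Q}(A,B)$ and $\phi_2=\phi_H(A,B)\le0$. The last term of $F_O$ contributes at most $(1-\sigma)\mathbf 1[O\subseteq A\cup B]$ to $\phi_{F_O}(A,B)$. To prove $I\le1-\sigma$, it therefore suffices to show

$$\phi_1+\phi_2\le\begin{cases}0&\text{if }O\subseteq A\cup B,\\1-\sigma&\text{otherwise.}\end{cases}\tag{5}$$

Let $i=|A\cap O|$, $j=|A\setminus O|$ and $i'=|(A\cup B)\cap O|$.

*Case 1: $A$ is dependent.* Then $Q=G$ on all supersets of $A$, so $\phi_1\le0$ by Lemma 6.

In the remaining cases $A$ is independent. Then $|A\cup B|\le2K$, and so $Q(A\cup B)\ge\chi(i')/10$.

*Case 2: $i\ge t$.* Each element of $B\cap O$, added to $A$, lowers $Q$ by at least $1/k$. Hence

$$\phi_1\le\chi(i)-Q(A\cup B)-\frac{i'-i}k=\chi(i')-Q(A\cup B)\le0.9\,\chi(i').$$

This gives (5), since $\chi(K)=0$ and $0.9\le1-\sigma$.

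*Case 3: $i<t$.* Now $Q(A)=1$ and $\phi_1\le1-Q(A\cup B)$. If $Q(A\cup B)>\sigma$, then $O\not\subseteq A\cup B$ and (5) holds. Otherwise, $y=(K-i')/K$ satisfies

$$y\le\chi(i')\le10\sigma,\qquad|B\cap O|\ge(1-y-\beta)K.$$

The elements of $A\setminus O$ occupy $j$ distinct blocks, and the elements of $O$ in those blocks lie outside $A$. Let $\nu$ be the number of these elements of $O$ that belong to $B$. There are three subcases.

(a) Suppose $|A|<2t$. The first term of $H$ gives

$$\phi_2\le\frac{4t}K-\frac{2|B|}K\le-2(1-10\sigma-3\beta)\le-1,$$

so $\phi_1+\phi_2\le0$.

(b) Suppose $|A|\ge2t$ and $\nu\ge t$. Each of the $\nu$ elements makes $A$ dependent and lowers $Q$ by $1-\rho^{|A|+1}\ge1-\rho^t$. Thus $\phi_1\le1-t(1-\rho^t)\le0$.

(c) Suppose $|A|\ge2t$ and $\nu<t$. Then $j>t$ and $yK\ge j-\nu>0$, so $O\not\subseteq A\cup B$. Moreover,

$$j\le(y+\beta)K,\qquad|A|\le(y+2\beta)K,\qquad|B\setminus O|\le(y+\beta)K.$$

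The exponent of $\rho$ in $G(A\cup B)$ is therefore at most $(2y+3\beta)K$. Bernoulli's inequality and $K/k\le2$ give

$$\phi_1\le1-y\big(1-2(2y+3\beta)\big)\le1-y+4y^2+6\beta.$$

The second term of $H$ gives

$$\phi_2\le\frac{\sigma'^2}2+\frac1K-(1-y-\beta)(\sigma'-y-2\beta)_+\le\frac{\sigma'^2}2+\frac1K-\sigma'+y+y\sigma'+3\beta.$$

Adding these bounds, and using $y\le10\sigma$ and $\sigma'\le2\sigma$,

$$\phi_1+\phi_2\le1-\sigma'+4y^2+y\sigma'+\frac{\sigma'^2}2+9\beta+\frac1K\le1-\sigma'+432\sigma^2\le1-\sigma.$$

This proves (5). Hence $I\le1-\sigma=\iota f^*$.

*Value.* Lemma 5 applies with $F_0(S)=H(S)$ on independent sets and $F_0(S)=1-\rho^{|S|}+H(S)$ otherwise. On $\mathcal F$ we have $F_0\le4\beta+\sigma'^2/2+1/K$. Divide by $f^*$, let $K\to\infty$, and then let $\beta\to0$. Since $\tau=\sigma/(2-\sigma)$ and $\sigma\le2\tau$,

$$\alpha(\iota)\le\frac{\sigma'^2}{2(2-\sigma)}=\frac{\tau\sigma}2(1+500\sigma)^2\le\tau^2(1+1000\tau)^2.\qquad\square$$
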